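# Sharp Width and Depth Bounds for the Components of Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer with *batch normalization* recenters the batch, rescales it, and applies a non-linearity. Nachum, Bondaschi, Gastpar and Khina studied these components separately. They bounded by $n/\gamma$ the expected number of random ReLU neurons that give $n$ points full rank, where $\gamma$ is the probability of the rarest activation pattern. They also proved that an odd point escapes from the batch in a simplified model of recentering followed by ReLU. We determine how far both results can be improved.

(1) For batches of rank $k$, the worst-case expected width is $\Theta\big(k+\ln(n-k+1)/(2^k\gamma)\big)$ for every feasible triple $(n,k,\gamma)$. For fixed $k$ it is $(\ln n+O(1))/(2^k\gamma)$.

(2) In the simplified model, the size of an odd point is given by a weighted geometric mean of its distances to the other inputs, up to an asymptotically optimal factor of $2.2001\ldots$. Unless an outlier is present in the input, the limiting geometry takes $\frac n2\ln n-O(n)$ layers to appear.

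## Introduction

Consider a batch $X=(\mathbf x_1|\cdots|\mathbf x_n)$. A layer with batch normalization (BN) [1] processes it in four steps.

1. Multiply by a weight matrix $W$.
2. *Recenter* (RC): subtract from each row its mean.
3. *Rescale* (RS): divide each row by its standard deviation.
4. Apply a *non-linearity* (NL), here ReLU, to every entry.

Daneshmand et al. [2, 3] analyzed RS in linear networks. Nachum et al. [4] took up NL and RC, and two of their results are the subject of this paper.

The *rank theorem* of [4] concerns one Gaussian ReLU layer. If no two inputs are collinear, then the output reaches rank $n$ after at most $n/\gamma$ neurons in expectation.

The *geometry theorem* of [4] concerns a deep RC+NL network whose weight rows are the vectors $\pm e_i$. For scalar inputs, all points other than the smallest and the largest become aligned as the depth tends to infinity. At least one of the two extreme points becomes almost orthogonal to this cluster, and its norm exceeds that of the cluster by a factor of order $n$. The theorem does not identify this point or the depth at which it escapes.

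### Our Contribution

| Quantity | Nachum et al. [4] | This paper |
|---|---|---|
| Width for full rank | $\le n/\gamma$ | $(\ln n+O(1))/(4\gamma)$, attained |
| Same, for inputs of rank $k$ | $\le n/\gamma$ | $\Theta\big(k+\ln(n-k+1)/(2^k\gamma)\big)$ |
| Norm of cluster over norm of odd point | $\le 3/(n-2)$ | $\le\sqrt{2/((n-1)^2+1)}$, attained |
| Size of each odd point | not determined | a geometric mean, up to a factor $2.2001\ldots$ |
| Depth at which the cluster forms | limit only | $\ge\frac n2\ln n-O(n)$, attained |

Section I settles the worst case of the rank theorem (Theorem 3). Section II rewrites the simplified model as a rule for cutting an interval. This yields the exact limit (Theorem 6), the sizes of the odd points (Theorem 7) and the depth lower bound (Theorem 8). **Proofs are deferred to the Appendix.**

> **Notation.** Columns of a batch are written $\mathbf x_i$, and $\mathsf w$ is a row of weights. The all-ones vector is $\mathbf 1$, and $|J|$ is the length of an interval $J$. The letters $c,C$ denote positive absolute constants that may change from line to line.

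### Related Work

The strongest general width bound we know is due to Becchetti, Russo and Skorupinski [5]. If the lines through the inputs make angles of at least $\theta$, then $O\big((n+\ln(1/\varepsilon))/\theta\big)$ neurons give full rank with probability $1-\varepsilon$. Lemma 9 below gives $\theta\ge2^{k-1}\pi\gamma$, so their result implies an expected width of $O(n/(2^k\gamma))$. We replace the factor $n$ by a logarithm and find its coefficient. For a particular batch with $\gamma$ much smaller than $\theta$, their angular bound can still be the better one.

Both [4] and [5] reveal neurons one at a time and compare adjacent activation patterns, and so do we. Our extremal batch repeats a three-point obstruction of the kind that [5] uses for the dependence on $\varepsilon$. A commented-out remark in the arXiv source of [4] anticipates a coupon-collector bound for equally spaced points in the plane.

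Three further ingredients are classical. Progress rates proportional to the missing rank appear in Karger's work on matroid sampling [6]. The cell count in Lemma 9(b) is due to Shannon [7]. The matching in Lemma 10 is a version of the Schoenberg–Whitney condition [8]. We prove everything that we use.

Yang et al. [9] developed the mean-field theory of full BN with Gaussian weights. We know of no analysis of the simplified model other than [4].

## I. ReLU NL: The Width Needed for Full Rank

In this section the columns of $X$ are non-zero and pairwise non-collinear. Let $\mathsf w_1,\mathsf w_2,\ldots$ be independent standard Gaussian rows, let $W^{(d)}$ consist of the first $d$ of them, and put
$$y=\min\{d:\operatorname{rank}\operatorname{ReLU}(W^{(d)}X)=n\}.$$

**Definition 1.** A *cell* of $X$ is a non-empty set of the form $\{\mathsf w:\operatorname{sign}(\mathsf w\mathbf x_i)=s_i\text{ for all }i\}$, where $s\in\{\pm1\}^n$. As in [4], $\gamma(X)$ is the smallest Gaussian measure of a cell.

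**Example (the fan).** Let $n\ge k\ge2$, $m=n-k+2$ and $0<\alpha\le\pi/m$. In $\mathbb R^k$, take the columns
$$\mathbf x_i=\cos(i\alpha)\,e_1+\sin(i\alpha)\,e_2\qquad(1\le i\le m),$$
together with $e_3,\ldots,e_k$. Each cell is the product of a planar sector and an orthant. The narrowest sector has angle $\alpha$, so $\gamma=\alpha/(2^{k-1}\pi)$.

For $a\in\mathbb R^n$, write $f_a(\mathsf w)=\sum_ia_i\operatorname{ReLU}(\mathsf w\mathbf x_i)$. A new neuron increases the rank exactly when it violates a relation $f_a=0$ that all earlier neurons satisfy. The next lemma shows that this is more likely when many relations remain.

**Lemma 2.** *Let $X$ have rank $k$, and let $V\subseteq\ker X$ be a subspace of dimension $r\ge1$. Then some $a\in V$ satisfies*
$$\mathbb P\big(f_a(\mathsf w)\neq0\big)\ge\frac{r+2}{6}\,2^k\gamma(X).$$

**Theorem 3.** *Let $n\ge k\ge2$ and $\gamma>0$, and set*
$$\Lambda=\frac{\ln\big(1+\frac{n-k}2\big)}{2^k\gamma}.$$
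*Consider batches of size $n$ and rank $k$ with $\gamma(X)=\gamma$.*

1. *Every such batch satisfies $\mathbb E[y]\le2k+6\Lambda$. Moreover, with probability at least $1-\varepsilon$,*
$$y\le4k+12\Lambda+\frac{4\ln(1/\varepsilon)}{2^k\gamma}.$$
2. *Every such batch satisfies $\mathbb E[y]\le\Lambda+4k/\gamma$.*
3. *Such batches exist if and only if $\gamma\le2^{1-k}/(n-k+2)$. In that case, the fan with $\alpha=2^{k-1}\pi\gamma$ satisfies $\mathbb E[y]\ge\max\{k,\Lambda\}$. If $n>k$, it also satisfies $\mathbb P(y>d)\ge(1-2^k\gamma)^d$ for all $d$.*

*Reading the theorem.* Items 1 and 3 determine the worst-case expected width within a factor of $8$ for all feasible parameters. Items 2 and 3 determine it within a factor of $1+o(1)$ when $k$ is fixed and $n\to\infty$, uniformly in $\gamma$.

Maximizing over $k$ gives the optimal replacement for $n/\gamma$.

**Corollary 4.** *Every batch satisfies $\mathbb E[y]\le(\frac14\ln n+16)/\gamma(X)$. The same bound holds with BN before the ReLU, when both non-collinearity and $\gamma$ refer to the recentered batch. In both settings the constant $\frac14$ is optimal.*

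## II. RC Followed by ReLU NL: Odd Points and Depth

The simplified model of [4] is the recursion
$$X^{(t+1)}=\operatorname{ReLU}\left(\begin{pmatrix}I\\-I\end{pmatrix}\big(X^{(t)}-\bar{\mathbf x}^{(t)}\mathbf 1^T\big)\right),$$
where $\bar{\mathbf x}^{(t)}$ is the mean of the columns. Each row has two children, namely the positive and negative parts of its recentered version. We assume $n\ge4$ and write
$$\lambda_j=\frac{j^2+(n-j)^2}{n^2},\qquad\lambda=\lambda_1.$$
Note that $\lambda_2<\lambda$.

### The Simplified Model Cuts an Interval

Take a scalar input $u_1<\cdots<u_n$, and let $F(u)=|\{i:u_i\le u\}|/n$. Call $[u_j,u_{j+1}]$ the $j$-th *gap*. To *cut* an interval $J=[a,b]$ is to split it at the point $b-\int_JF$. Its left and right children therefore have lengths
$$\int_J(1-F)\qquad\text{and}\qquad\int_JF.\tag{1}$$
Let $\mathcal P_0=\{[u_1,u_n]\}$, and obtain $\mathcal P_{t+1}$ by cutting every interval in $\mathcal P_t$.

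**Lemma 5.** *For $t\ge1$, the rows of $X^{(t)}$ correspond to the intervals $J\in\mathcal P_t$. The $i$-th entry of the row is $|J\cap[u_1,u_i]|$ if $J$ is a right child, and $|J\cap[u_i,u_n]|$ if $J$ is a left child. In particular, for $i<j$,*
$$\|\mathbf x_i^{(t)}-\mathbf x_j^{(t)}\|^2=\sum_{J\in\mathcal P_t}|J\cap[u_i,u_j]|^2.\tag{2}$$

The shape of the limit below is already visible in the calculation that [4] makes for rows with two clusters. Lemma 5 shows that rows with three clusters cause no loss in the constants.

**Theorem 6.** *Let $X^{(0)}$ have any number of rows, each with distinct entries. There are weights $\omega_i\ge0$ such that*
$$\lambda^{1-t}\,(X^{(t)})^TX^{(t)}\longrightarrow\sum_{i=1}^n\omega_iQ_i,\qquad Q_i=\frac{(n-1)^2e_ie_i^T+(\mathbf 1-e_i)(\mathbf 1-e_i)^T}{n^2}.$$
*The weight $\omega_i$ is positive exactly when point $i$ is the largest or the smallest in some input coordinate.*

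*For a scalar input, let $o\in\{1,n\}$ have the larger weight. Then, for $1<i<n$,*
$$\lim_{t\to\infty}\frac{\|\mathbf x_i^{(t)}\|}{\|\mathbf x_o^{(t)}\|}\le\sqrt{\frac2{(n-1)^2+1}},\qquad\lim_{t\to\infty}\cos\angle(\mathbf x_i^{(t)},\mathbf x_o^{(t)})\le\frac1{\sqrt{2((n-1)^2+1)}}.$$
*Both bounds are equalities when the input is symmetric about its mean.*

It follows that $\lambda^{-t}\|\mathbf x_i^{(t)}-\mathbf x_j^{(t)}\|^2\to\omega_i+\omega_j$ for $i\ne j$. So the points of weight zero form the cluster, and $\sqrt{\omega_i}$ is the normalized distance of point $i$ from it.

### Which Point Escapes

Both extreme points of a scalar input have positive weight. To compare them, let $\Delta_j=u_{j+1}-u_1$ and define
$$G_1=\Delta_{n-1}^{1/(n-1)}\prod_{j=1}^{n-2}\Delta_j^{1/(j(j+1))}=\Delta_1^{1/2}\Delta_2^{1/6}\cdots.$$
The exponents sum to one. Define $G_n$ in the same way from the distances $u_n-u_{n-j}$. Finally, let
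$$\kappa=\sum_{j\ge2}\frac1j\ln\frac j{j-1}=0.7885\ldots,\qquad e^\kappa=2.2001\ldots$$

**Theorem 7.** *Let $L=\ln(n\Delta_{n-1}/\Delta_1)$. Every scalar input with distinct entries satisfies*
$$e^{-CL/n}\,G_1\le\sqrt{\omega_1}\le e^{\kappa+CL/n}\,G_1,$$
*and the mirror statement holds for $\omega_n$. Among inputs with $L=o(n)$, neither of the limiting constants $1$ and $e^\kappa$ can be improved.*

The theorem rules out two natural strengthenings of the geometry theorem.

**Example (two comparable odd points).** Draw the inputs independently and uniformly from $[0,1]$. The gaps are then distributed as independent exponentials $E_1,\ldots,E_{n-1}$ divided by a common factor. Since $\mathbb E|\ln(E_1+\cdots+E_j)|=O(1+\ln j)$, we have $\mathbb E|\ln(G_1/G_n)|\le C$. Also, $L=O(\ln n)$ in probability at both ends. Hence $\ln(\omega_1/\omega_n)$ is bounded in probability, and *both* extreme points have norm of order $n$ times that of the cluster.

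**Example (the farthest point joins the cluster).** In the experiments of [4], the odd point is typically the one of largest norm. This rule can fail in the model. Take $u_1=0$, $u_2=n^{-3}$ and $u_n=2$, and place the other inputs in $[\frac54,\frac32]$. For large $n$, the point $u_1$ is the farthest from the mean. However, $G_1\le\sqrt2\,n^{-3/2}$ and $G_n\ge\frac12$. The limiting distance from point 1 to the cluster is therefore only $O(n^{-1/2})$ times the norm of the cluster.

### How Many Layers Are Needed

For a scalar input and $t\ge1$, put
$$\delta_t=\|\mathbf x_2^{(t)}-\mathbf x_{n-1}^{(t)}\|,\qquad\rho_t=\max_i\|\mathbf x_i^{(t)}\|.$$
By (2), $\delta_t$ is the diameter of the set of points $2,\ldots,n-1$.

**Theorem 8.**

1. *Let $12/n\le\beta\le1$. Suppose that $u_3-u_2\ge\beta(u_2-u_1)$ and $u_{n-1}-u_{n-2}\ge\beta(u_n-u_{n-1})$. Then, for all $t\ge1$,*
$$\frac{\delta_t}{\rho_t}\ge c\sqrt{\frac\beta n}\left(\frac{\lambda_2}\lambda\right)^{t/2}.$$
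2. *If $n\ge12$ and the inputs are equally spaced, then for all $t>3n$,*
$$\frac{\delta_t}{\rho_t}\le\frac C{\sqrt n}\left(\frac{\lambda_2}\lambda\right)^{t/2}.$$

*Reading the theorem.* Suppose that the norm ratio $3/(n-2)$ of the geometry theorem holds at depth $t$. Then $\delta_t/\rho_t\le6/(n-2)$. Since $\ln(\lambda/\lambda_2)=2/n+O(n^{-2})$, item 1 forces
$$t\ge\frac n2\ln(\beta n)-O(n).$$
The hypothesis only excludes an end gap that is much longer than its neighbor. Uniform samples satisfy it with probability at least $1-2\beta$.

For equally spaced inputs the two items match. At depth $\frac n2(\ln n+s)$, with $s$ fixed and $n$ large, the diameter of the cluster is of order $e^{-s/2}\rho_t/n$. It thus falls below $\rho_t/n$, the scale of the cluster's limiting norm, within $O(n)$ layers of $\frac n2\ln n$.

## Discussion

Theorem 3 shows that, beyond constant factors, a better width bound must use more about the batch than $n$, $k$ and $\gamma$. Recentering restricts which batches can occur, and our lower bound for BN uses planar batches. The optimal dependence on $k$ for recentered batches remains open.

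The results of Section II concern the simplified model only. They limit what that model can explain about Gaussian networks. On uniform samples it produces two comparable odd points, and it need not select the point of largest norm. Its width doubles at each layer, so for fixed $\beta$ its limiting geometry requires $2^{\Omega(n\ln n)}$ neurons. These features all arise from the fact that each neuron sees a single parent, which suggests studying neurons with two parents next.

## Appendix A. Proofs of Theorem 3 and Corollary 4

Only the projection of $\mathsf w$ onto the column space matters, so assume $X\in\mathbb R^{k\times n}$. Let
$$K_d=\{a:f_a(\mathsf w_1)=\cdots=f_a(\mathsf w_d)=0\}.$$
Then $y$ is the first $d$ with $K_d=\{0\}$. We use two facts.

**(F1)** The function $f_a$ is linear on the closure of each cell. If two cells differ only in sign $i$, its gradients on them differ by $\pm a_i\mathbf x_i$. So if $f_a$ vanishes on both, then $a_i=0$.

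**(F2)** We have $f_a(\mathsf w)-f_a(-\mathsf w)=\mathsf wXa$. So $f_a$ is even if $Xa=0$, and $\mathbb P(f_a(\mathsf w)\ne0)\ge\frac12$ otherwise.

Let $y_0$ be the first $d$ with $K_d\cap\ker X=\{0\}$. At that time $\dim K_d\le k$. By (F2), each later row reduces a non-zero $K_d$ with conditional probability at least $\frac12$. Hence
$$\mathbb E[y]\le\mathbb E[y_0]+2k.\tag{3}$$

**Lemma 9.**

(a) *Let $U\subset U'$ be subspaces with $\dim U'=\dim U+1$. Let $Y$ be a set of columns in $U$, and let $Z$ be a set of $q$ columns in $U'\setminus U$. Every cell of $Y$ contains a sequence of $q+1$ distinct cells of $Y\cup Z$ in which consecutive cells differ in exactly one sign.*

(b) *A batch of $m$ columns and rank $j$ has at least $2^{j-1}(m-j+2)$ cells.*

(c) *A sub-batch $Y$ of $X$ of rank $j$ satisfies $\gamma(Y)\ge2^{k-j}\gamma(X)$.*

*Proof.* (a) Take a non-zero $\mathsf v\in U'\cap U^\perp$ and a point $\mathsf w$ in the cell. The line $\mathsf w+s\mathsf v$ stays in the cell. The sign of $\mathbf x\in Z$ changes at $s=-\mathsf w\mathbf x/\mathsf v\mathbf x$. By non-collinearity these are $q$ different linear functions of $\mathsf w$, so their values are distinct for generic $\mathsf w$.

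(b) Choose subspaces $\{0\}=U_0\subset\cdots\subset U_j$ spanned by columns, with $\dim U_l=l$. Let $q_l\ge1$ count the columns in $U_l\setminus U_{l-1}$. By (a), the number of cells is at least
$$\prod_{l=1}^j(1+q_l)=2^j\prod_{l=1}^j\Big(1+\frac{q_l-1}2\Big)\ge2^{j-1}(m-j+2).\tag{4}$$

(c) Add $k-j$ columns to $Y$, each of which raises the rank. By (a), each addition splits every cell in two. Every resulting cell contains a cell of $X$. ∎

*Proof of Lemma 2.* Choose a generic $a\in V$, whose support contains that of every vector in $V$. Let $Y$ be the sub-batch indexed by this support, with $m$ columns and rank $j$. Then $r\le m-j$.

Apply the construction in (b) to $Y$. Its last step gives at least $\prod_{l<j}(1+q_l)$ disjoint sequences of $1+q_j$ cells. By (F1), in each sequence $f_a$ is a non-zero linear function on at least $\lfloor(1+q_j)/2\rfloor\ge(1+q_j)/3$ cells. By (4), there are at least $2^{j-1}(r+2)/3$ such cells in total. By (c), each has measure at least $2^{k-j}\gamma(X)$. ∎

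### Proof of item 1

The space $K_d\cap\ker X$ starts with dimension $n-k$. By Lemma 2, while it has dimension $r$, each row reduces it with conditional probability at least $p_r=(r+2)2^k\gamma/6$.

Thus $y$ is stochastically dominated by a sum of independent geometric variables with parameters $p_1,\ldots,p_{n-k}$ and $k$ copies of $\frac12$. The mean of this sum is
$$\mu=2k+\frac6{2^k\gamma}\sum_{r=1}^{n-k}\frac1{r+2}\le2k+6\Lambda.$$

Lemma 9(b) gives $2^k\gamma\le1$, so every parameter is at least $2s$, where $s=2^k\gamma/4$. A geometric variable $Z$ with parameter $p\ge2s$ satisfies
$$\mathbb E e^{sZ}=\frac p{e^{-s}-1+p}\le\frac p{p-s}\le e^{2s/p}.$$
Hence $\mathbb P(y\ge d)\le e^{s(2\mu-d)}$, which is the stated tail bound. ∎

### Proof of item 2

Let the rows arrive at the times of an independent Poisson process of rate one. Write $K(s)$ for the space of relations satisfied by all rows that arrive by time $s$. The numbers of such rows in different cells are independent Poisson variables.

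**Lemma 10.** *Let $Y$ be a sub-batch of rank two with $m$ columns. The probability that $K(s)\cap\ker X$ contains a non-zero vector supported on $Y$ is at most $5m\,e^{-2^k\gamma s}$.*

*Proof.* The claim is trivial for $m=2$, so let $m\ge3$. In the plane of $Y$, the $m$ lines $\mathsf w\mathbf x_i=0$ bound $m$ double sectors, which are arranged in a cycle. By Lemma 9(c), the number of rows in each has mean at least $\nu=2^{k-1}\gamma s$.

Call the outcome *bad* if two consecutive double sectors are empty, or if three consecutive ones each contain at most one row. Since $(1+\nu)^3e^{-\nu}<4$, this has probability at most
$$m\big(e^{-2\nu}+(1+\nu)^3e^{-3\nu}\big)\le5m\,e^{-2\nu}.$$

Suppose that the outcome is not bad. We assign to each line its own row from an adjacent double sector. A double sector with at least two rows can serve both of its boundary lines. Any remaining line separates two double sectors with at most one row each, and one of them has a row. That row is free, because the double sector on its other side has at least two rows.

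Consider the linear map that sends $a\in\ker Y$ to the values of $f_a$ at the $m$ assigned rows. Condition on the sectors containing the rows. The matrix of this map is then linear in the assigned rows, as they range over the closed sectors.

Place each assigned row at a non-zero point of its own line. The map is then injective. Indeed, $f_a$ is even by (F2), so if it vanishes at these points, it vanishes on all $m$ lines. It is linear on each sector, so it vanishes everywhere, and (F1) gives $a=0$.

Some maximal minor is therefore a non-zero polynomial in the assigned rows. These rows have a joint density, so the map is almost surely injective. ∎

Set $B=2^{k+1}$. If $n<B^2+B$, then $1+(n-k)/2\le B^2$. Item 1 and $2^k\gamma\le1$ then give
$$\mathbb E[y]\le\Lambda+\frac{2k+10(k+1)\ln2}{2^k\gamma}\le\Lambda+\frac{4k}\gamma.$$
Now assume $n\ge B^2+B$. Call $\mathbf x_i$ *rich* if it spans at least $B$ different planes with the other columns, and *poor* otherwise.

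*The poor columns lie in one plane.* Let $\mathbf x,\mathbf x'$ be poor, and let $P$ be their span. A column outside $P$ is determined by the two planes that it spans with $\mathbf x$ and $\mathbf x'$. So fewer than $B^2$ columns lie outside $P$, and more than $B$ lie in $P$. A column outside $P$ spans a different plane with each column in $P$, so it is rich. Thus some sub-batch $Y$ of rank two contains every poor column. This also holds if fewer than two columns are poor.

*Rich columns drop out of the relations.* Let $\mathbf x_i$ be rich. The other columns induce at least $B$ distinct hyperplanes within $\mathbf x_i^\perp$, and hence at least $B$ regions there. These give $B$ disjoint pairs of cells, where the cells of a pair differ only in sign $i$.

If both cells of a pair contain at least $k$ rows, then almost surely $f_a$ vanishes on both cells for all $a\in K(s)$. By (F1), this forces $a_i=0$. The number $N$ of rows in a cell satisfies
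$$\mathbb P(N<k)\le2^{k-1}\,\mathbb E2^{-N}\le2^{k-1}e^{-\gamma s/2}.$$
So all $B$ pairs fail with probability at most $(2^ke^{-\gamma s/2})^B=2^{kB}e^{-2^k\gamma s}$.

Let $S$ be the arrival time of row $y_0$. A union bound over the rich columns, together with Lemma 10 for $Y$, gives
$$\mathbb P(S>s)\le2^{kB+1}\,n\,e^{-2^k\gamma s}.$$
The arrival times are independent of the rows, so $\mathbb E[y_0]=\mathbb E[S]$. Integrating the tail bound, capped at one, yields
$$\mathbb E[y_0]\le\frac{\ln n+(kB+1)\ln2+1}{2^k\gamma}.$$
Finally, use (3), $n\le k(1+\frac{n-k}2)$ and $2^k\gamma\le1$ to obtain
$$\mathbb E[y]\le\Lambda+\frac1\gamma\Big(2k\ln2+\frac{2k+\ln k+2}{2^k}\Big)\le\Lambda+\frac{4k}\gamma.\qquad∎$$

### Proof of item 3

The restriction on $\gamma$ is necessary by Lemma 9(b), and the fan realizes every value that it allows. Clearly $y\ge k$.

Assume $n>k$, so that $m\ge3$. For $1<i<m$,
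$$\mathbf x_{i-1}+\mathbf x_{i+1}=2\cos\alpha\;\mathbf x_i,\qquad\cos\alpha>0.$$
The ReLU outputs satisfy the same relation unless $\mathsf w\mathbf x_{i-1}$ and $\mathsf w\mathbf x_{i+1}$ have opposite signs. This event has probability $2\alpha/\pi=2^k\gamma$, and it must occur for some row before the rank is full. This proves the tail bound.

For $i=2,4,\ldots$, these events are disjoint, because the sign of $\mathsf w\mathbf x_i$ changes at most once along the fan. There are $M=\lfloor(n-k+1)/2\rfloor$ of them. The expected time to see them all is
$$\frac1{2^k\gamma}\sum_{j=1}^M\frac1j\ge\frac{\ln(1+M)}{2^k\gamma}\ge\Lambda.\qquad∎$$

### Proof of Corollary 4

For the upper bound, use item 2 when $k\le4$ and item 1 when $k\ge5$. The planar fan shows that $\frac14$ is optimal.

RS multiplies each row by a positive number, which does not affect the rank after the ReLU. So a layer with BN has the same $y$ as a plain layer applied to the recentered batch.

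It remains to center the planar fan. Replace $\mathbf x_2$ by $-\mathbf x_2$. The vectors $\mathbf x_1,-\mathbf x_2,\mathbf x_3$ positively span the plane, so the columns can be multiplied by positive scalars to make their sum zero. The cells do not change, and the events for $i=4,6,\ldots$ are still necessary. Hence $\mathbb E[y]\ge(\ln n-O(1))/(4\gamma)$. ∎

## Appendix B. Proof of Theorem 6

*Proof of Lemma 5.* For $J=[a,b]$, let $c_J(u)=\min\{\max\{u,a\},b\}$. The two rows described in the lemma are $(c_J(u_i)-a)_i$ and $(b-c_J(u_i))_i$. The input is of the first kind, up to an additive constant.

The mean of the numbers $c_J(u_i)$ is $v=b-\int_JF$, so either row recenters to $\pm(c_J(u_i)-v)_i$. Its children are therefore $(c_{[v,b]}(u_i)-v)_i$ and $(v-c_{[a,v]}(u_i))_i$. The lemma follows by induction. ∎

From now on, translate a scalar input so that $u_1=0$, and write $g=u_2$ and $D=u_n$. By (1), if $j/n\le F\le1-j/n$ inside $J$, then the squared lengths of its children sum to at most $\lambda_j|J|^2$. Equality holds for intervals inside the $j$-th gap. Also, every interval at depth $t$ has length at most $(1-1/n)^tD$.

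The leftmost interval at depth $t$ is $[0,b_t]$, where
$$b_0=D,\qquad b_{t+1}=b_t-h(b_t),\qquad h(b)=\int_0^bF.$$
Let $T$ be the first $t$ with $b_t\le g$. Let $A_t$ be the sum of $|J|^2$ over the intervals $J\in\mathcal P_t$ inside $[0,g]$, and let $\ell_t=\|\mathbf x_1^{(t)}-\mathbf x_2^{(t)}\|$.

**Lemma 11.** *For $t\ge T$,*
$$(1-1/n)^2g^2\lambda^{t-T}\le A_t\le\ell_t^2\le(1-2/n)^{-2}g^2\lambda^{t-T}.$$

*Proof.* We have $A_{t+1}\ge\lambda A_t$ and $b_T\ge\int_0^g(1-F)=(1-1/n)g$. This gives the first inequality. The second follows from (2).

For the third, consider the interval $[g-p,b]\in\mathcal P_t$ with $p\ge0$ and $b>g$. Put
$$z_t=p+\frac1{1-2/n}\int_g^b(1-F).$$
Then $z_t$ lies between $p$ and the length of the interval, so $\ell_t^2\le A_t+z_t^2$. By (1), the left child has a length $l$ with
$$(1-2/n)z_t\le l\le(1-1/n)z_t.$$

If $l>p$, then $A_{t+1}=\lambda A_t$ and $z_{t+1}\le l$. If $l\le p$, then $A_{t+1}=\lambda A_t+l^2$ and $z_{t+1}=z_t-l$. In both cases,
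$$A_{t+1}+z_{t+1}^2\le\lambda(A_t+z_t^2).$$
At depth $T-1$ we have $A_{T-1}=0$ and $l=b_T\le g$. Hence $z_{T-1}\le g/(1-2/n)$, and the bound follows. ∎

*Proof of Theorem 6.* Different input rows evolve separately and their Gram matrices add, so it suffices to treat a scalar input.

The sequence $\lambda^{-t}A_t$ is non-decreasing. By Lemma 11 it has a finite positive limit, which we call $\omega_1$. Define $\omega_n$ symmetrically.

The children of an interval $J\subseteq[0,g]$ have rows $(1-\frac1n)|J|\,e_1^T$ and $\frac1n|J|\,(\mathbf 1-e_1)^T$. The intervals at depth $t-1$ inside the first gap therefore contribute $A_{t-1}Q_1$ to the Gram matrix at depth $t$. The last gap contributes a multiple of $Q_n$ in the same way.

At most two intervals at each depth have $u_2$ or $u_{n-1}$ in their interior. All remaining intervals lie in $[u_2,u_{n-1}]$, and the sum $B_t$ of their squared lengths satisfies
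$$B_{t+1}\le\lambda_2B_t+2(1-1/n)^{2t}D^2.$$
Both $\lambda_2$ and $(1-1/n)^2$ are smaller than $\lambda$. So these two kinds of intervals contribute $o(\lambda^t)$, which proves the convergence.

Now put $p=\omega_o/(\omega_1+\omega_n)\ge\frac12$. From the entries of $Q_1$ and $Q_n$, the limiting norm ratio and cosine are
$$\frac1{\sqrt{(n-1)^2p+1-p}}\qquad\text{and}\qquad\frac{1-p}{\sqrt{(n-1)^2p+1-p}}.$$
Both decrease in $p$, and a symmetric input has $p=\frac12$. ∎

## Appendix C. Proof of Theorem 7

By Lemma 11,
$$\ln\sqrt{\omega_1}=\ln g+\frac T2\ln\frac1\lambda+O(1/n).\tag{5}$$

We first compare $T$ with $\tau=\int_g^Ddb/h(b)$. Let $I_s=[b_{s+1},b_s]$ be the piece cut off the leftmost interval at step $s$. It belongs to $\mathcal P_{s+1}$, and
$$|I_s|=h(b_s),\qquad\int_{I_s}(1-F)=h(b_{s+1}).\tag{6}$$
Since $h$ is increasing, (6) gives
$$\int_{I_s}\frac1h\ge1\qquad\text{and}\qquad\int_{I_s}\frac{1-F}h\le1.$$
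The pieces $I_0,\ldots,I_{T-2}$ lie in $[g,D]$, and together with $I_{T-1}$ they cover it. As $h'=F$ almost everywhere,
$$T-1\le\tau\le T+\ln\frac{h(D)}{h(g)}\le T+L.\tag{7}$$
Moreover, $h(b)\ge b/n$ gives $\tau\le nL$, and $\frac12\ln(1/\lambda)=1/n+O(n^{-2})$. So (5) becomes
$$\ln\sqrt{\omega_1}=\ln g+\frac\tau n+O(L/n).\tag{8}$$

Next we compare $\tau/n$ with $\ln(G_1/g)$. Put $N=nF$, and let $M(b)=nh(b)/b$ be the average of $N$ over $[0,b]$. Then $M(g)=1$, and $bM'=N-M\ge0$ almost everywhere. Since $N=j$ on $[\Delta_{j-1},\Delta_j)$, summation by parts gives
$$\ln\frac{G_1}g=\sum_{j=2}^{n-1}\frac1j\ln\frac{\Delta_j}{\Delta_{j-1}}=\int_g^D\frac{db}{bN}.$$
Consequently,
$$\frac\tau n-\ln\frac{G_1}g=\int_g^D\frac{N-M}{bMN}\,db=\int_g^D\frac{M'}{MN}\,db.\tag{9}$$
The right-hand side is non-negative. Because $N$ is an integer and $N\ge M$, it is at most
$$\int_1^\infty\frac{dM}{M\lceil M\rceil}=\kappa.$$
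Together with (8), this proves both bounds.

For the optimality of the lower constant, take $D\le(1+\varepsilon)g$. Then (9) is at most $\tau/n\le\ln(1+\varepsilon)$.

For the upper constant, fix $q$ and $R>1$. Take $\Delta_j=R^{j-1}$ for $j\le q$, and put all later distances in $(R^{q-1},2R^{q-1}]$. For $j\le q$, the value $M(\Delta_j)$ does not depend on $n$ and tends to $j$ as $R\to\infty$. So (9) is at least
$$\sum_{j=2}^q\frac1j\ln\frac{M(\Delta_j)}{M(\Delta_{j-1})},$$
which exceeds $\kappa-\varepsilon$ for suitable $q$ and $R$. In both constructions $L=O(\ln n)$ as $n\to\infty$. ∎

## Appendix D. Proof of Theorem 8

By Lemma 5 and the triangle inequality, for $t\ge1$,
$$\tfrac12\ell_t\le\rho_t\le\|\mathbf x_1^{(t)}-\mathbf x_n^{(t)}\|\le\ell_t+\delta_t+\|\mathbf x_{n-1}^{(t)}-\mathbf x_n^{(t)}\|.\tag{10}$$

### Proof of item 1

The interval $Z=[g,(1+\beta)g]$ lies in the second gap, and $g/n\le h\le3g/n$ on $Z$. If a piece $I_s$ meets the interior of $Z$, then (6) gives
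$$(1-2/n)\,|I_s\cap Z|\le h(b_{s+1})\le3g/n.$$
So at least $\beta(n-2)/3$ pieces meet the interior of $Z$, and all but two of them lie inside $Z$. Since $\beta n\ge12$, at least $\beta n/9$ pieces lie inside $Z$.

Each of these pieces has length at least $g/n$, so there are at most $n$ of them. Their indices are consecutive and end at $T-2$ or $T-1$. Each is therefore created at a depth between $T-n$ and $T$. From then on, the sum of the squared lengths of its descendants is multiplied by exactly $\lambda_2$ at every layer. By (2), for $t\ge T$,
$$\delta_t^2\ge\frac{\beta n}9\cdot\frac{g^2}{n^2}\,\lambda_2^{\,t-T+n}\ge c\,\frac\beta n\,g^2\lambda_2^{\,t-T}.$$

Combining this with Lemma 11 and $\lambda_2<\lambda$, we obtain
$$\delta_t^2\ge c\,\frac\beta n\Big(\frac{\lambda_2}\lambda\Big)^t\ell_t^2\tag{11}$$
for $t\ge T$. For $t<T$ we have $\ell_t=g$. We also have $\delta_t\ge\delta_T$, because refining the partition can only decrease (2). So (11) holds for all $t$.

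The mirror inequality holds at the right end. Substituting both into (10) proves item 1. ∎

### Proof of item 2

Take $u_i=i-1$, so that $g=1$. The first cut is at the midpoint, and the two halves then evolve as mirror images. It suffices to bound the contribution of the left half to $\delta_t^2$.

Inside this half, $F(b)=(\lfloor b\rfloor+1)/n\le\frac12$, so $b_s\le2b_{s+1}$ for $s\ge1$. On the whole range, $h(b)\ge b^2/(2n)$, so (7) gives $T\le2n+1$. Thus $t>3n$ implies $t-T\ge n$.

*The pieces $I_1,\ldots,I_{T-2}$.* Group them by $j=\lfloor b_{s+1}\rfloor+1$, which lies between $2$ and $n/2$. A piece in group $j$ lies in $[0,2j]$ and has length
$$h(b_s)\le\frac{2j(2j+1)}n\le\frac{5j^2}n.$$
So the squared lengths in group $j$ sum to at most $10j^3/n$. Inside these pieces, $j/n\le F\le\frac12$. Furthermore,
$$\lambda_2-\lambda_j=\frac{2(j-2)(n-j-2)}{n^2}\ge\frac{j-2}{2n}.$$
Their descendants at depth $t$ therefore contribute at most
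$$\sum_j\frac{10j^3}n\,\lambda_j^{\,t-T}\le\frac{10}n\,\lambda_2^{\,t-T}\sum_{j\ge2}j^3e^{-(j-2)/2}\le\frac Cn\,\lambda_2^{\,t-T}.$$

*The piece $I_{T-1}$.* It lies in $[0,2]$ and has length at most $h(2)=3/n$. Follow its descendant of the form $[1-p,1+q]$ with $p\ge0$ and $q>0$, and put $z=q+p/2$. The right child of this descendant has length $2z/n$. There are two cases.

- If $2z/n<q$, the right child lies in the second gap, and $z$ becomes $(1-2/n)z$.
- If $2z/n\ge q$, the left child lies in the first gap, and $z$ becomes at most $2z/n$.

Add $z^2$ to the squared lengths of the other descendants that lie in the second gap. In either case, this total is multiplied by at most $\lambda_2$ at each layer. Since $q\le z$, the piece contributes at most $9n^{-2}\lambda_2^{\,t-T}$ to $\delta_t^2$.

The remaining interval $[0,b_T]$ contributes nothing. Altogether, $\delta_t^2\le(C/n)\lambda_2^{\,t-T}$. By (10) and Lemma 11, $\rho_t^2\ge c\lambda^{t-T}$. Finally, $T\le2n+1$ gives $(\lambda/\lambda_2)^T\le C$, which proves item 2. ∎
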